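# Buying Data at an Auction That Ignores Privacy Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-minded data owner sells her record at a private price, provided that the published answer meets her personal differential privacy requirement. The auction of Zhang, Beltran and Liu (2020) sets its prices according to these requirements. We ask whether the auction needs to know them at all. We give an explicit truthful mechanism, BlindQuery (BQ), whose purchases and payments ignore the requirements. For counts and linear predictors, its root mean squared error is within a factor 6 of the best budget-feasible mechanism that knows them, simultaneously for all requirements in $(0,1]$. For the median over a domain of size $T$, the factor is $O\big((\log T/\log\log T)^{1/3}\big)$. This order is tight in the worst case: no auction that ignores the requirements, or even elicits them truthfully, can improve it.

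## 1 Introduction

A broker who answers queries on personal data must first pay for the records and then protect the people behind them. The budget limits how many records can be read. The privacy requirements limit how much each record may influence the answer. Both differ from owner to owner, and the broker initially knows neither the prices nor the requirements.

Zhang, Beltran and Liu (2020) model this situation with *single-minded* owners. Owner $i$ asks a price $\theta_i$ for access to her record and imposes a privacy level $\varepsilon_i$ as a hard constraint. Their mechanism, SingleMindedQuery (SMQ), maximises the expected purchased privacy $\sum_i\varepsilon_iq_i$, where $q_i$ indicates that record $i$ is bought. It therefore offers higher prices to owners with weaker requirements. This objective is motivated by a necessary condition for accuracy, but comes with no accuracy guarantee. SMQ also assumes that the requirements are announced honestly, and the authors leave hidden requirements to future work.

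Their model raises a more basic question. Since a single-minded owner is not paid for privacy, the broker could buy first and ask about privacy afterwards, when the noise is chosen. *How much accuracy would this lose?*

**Contribution.** We determine the loss, up to constant factors, for the three query types of Zhang et al. The benchmark is the best incentive compatible, individually rational and budget feasible mechanism that is told the requirements. It may use arbitrary lotteries and arbitrary estimators. Error is measured on the worst dataset at each bid profile.

- For counts and linear predictors, one explicit auction loses a factor of at most 6 for every requirement vector (Theorem 1). It is truthful in both $\theta_i$ and $\varepsilon_i$.
- For the median over $\{1,\dots,T\}$, the same auction loses a factor $O\big((\log T/\log\log T)^{1/3}\big)$ (Theorem 2).
- A loss of this order is unavoidable for the median, even if the auction may use truthfully elicited requirements (Theorem 3).

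The proofs rest on an extension of purchased privacy to lotteries, which enters both our upper and lower bounds. For the median, the relevant statistic is a lower quantile of the purchased privacy rather than its sum. In the markets of Theorem 3, an informed broker gains by buying more often from the *strictest* owners, which reverses the preference of SMQ.

**Related work.** In the privacy auctions of Ghosh and Roth (2011), Dandekar et al. (2012) and Fallah et al. (2024), an owner's cost grows with her privacy loss. Dandekar et al. obtain a 5-approximation within a class of Laplace estimators for linear predictors. Privacy is the traded good in these models, so our question does not arise there.

Roth and Schoenebeck (2012), Chen et al. (2018) and Chen and Zheng (2019) buy data by lottery, without privacy constraints. The shape of our allocation rule comes from this line of work: purchase probabilities fall as the inverse square root of the virtual cost, and expensive records may be dropped. Aronow and Lopatto (2026) determine the minimax sampling error among unbiased estimators. We need a lower bound that also covers biased ones.

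When all records are free, Chaudhuri and Courtade (2025) give minimax bounds for worst-case means under personalised privacy, using reweighted Laplace estimators. Cyffers and Ziani (2026) bound what an estimator of the mean gains from personalisation. Our estimators are fully personalised, and we bound what the *purchasing* gains.

Amplification by subsampling is classical (Kasiviswanathan et al., 2008; Balle et al., 2018). Jorgensen et al. (2015) and Fay et al. (2023) choose sampling probabilities from privacy constraints, and the latter discuss how reweighting approximately cancels amplification. To our knowledge, no earlier work compares purchasing that ignores the requirements with the best purchasing that uses them.

## 2 Preliminaries

**PDP queries.** A dataset is a tuple $\vec d=(d_1,\dots,d_n)$ with $n\ge2$. Given $\vec\varepsilon$, a randomised function $A$ is *$\vec\varepsilon$-personalised differentially private* (PDP; Jorgensen et al., 2015) if
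$$\Pr(A(\vec d)\in S)\le e^{\varepsilon_i}\Pr(A(\vec d')\in S)$$
for every event $S$, whenever $\vec d$ and $\vec d'$ differ only in entry $i$. We consider the following queries.

- A *linear predictor* is $\varphi(\vec d)=\sum_iw_id_i$ with $d_i\in[-1,1]$. After changing signs, we may assume $w_i>0$. An answer $v$ has loss $|v-\varphi(\vec d)|$.
- A *count* is, after rescaling, the case $w_i=1$ and $d_i\in\{-1,1\}$. Our lower bounds for linear predictors use only entries $\pm1$, so they cover counts.
- For the *median*, entries and answers lie in $\{1,\dots,T\}$, where $T\ge\max(n,16)$. Ties are allowed. The loss is the rank error
$$\big(\max(\#\{i:d_i<v\},\,\#\{i:d_i>v\})-n/2\big)_+ .$$
For this query we put $w_i=1$, $L=\ln T$ and $K=(L/\ln L)^{1/3}\ge1$.

**Procurement mechanism.** We make the following assumption on the market.

**(A1)** The valuations $\theta_i$ are independent, with distribution functions $F_i$ and positive continuous densities $f_i$ on $[\underline\theta,\overline\theta]\subset[0,\infty)$. Each virtual cost $c_i=\theta_i+F_i(\theta_i)/f_i(\theta_i)$ is strictly increasing in $\theta_i$. The budget satisfies $0<B<n\overline\theta$.

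An *auction* maps the bids to payments and to a random allocation $\vec q\in\{0,1\}^n$, whose coordinates may be correlated. We write $x_i=\Pr(q_i=1\mid\vec\theta)$ for the *purchase probabilities*. An owner's utility is her payment minus $\theta_iq_i$. The auction is *feasible* if it has three properties.

1. **Incentive compatibility (IC).** Truthful bidding maximises each owner's interim expected utility.
2. **Individual rationality (IR).** That utility is non-negative.
3. **Budget feasibility (BF).** The expected total payment is at most $B$.

**Lemma 1** (Myerson, 1981). *Under IC and IR, owner $i$ has expected utility at least $\mathbb E[(c_i-\theta_i)x_i]$. Hence a feasible auction satisfies $\sum_i\mathbb E[c_ix_i]\le B$.*

*Conversely, let each $x_i$ be a non-increasing function of $\theta_i$ alone. Paying a selected owner*
$$\theta_i+\frac1{x_i(\theta_i)}\int_{\theta_i}^{\overline\theta}x_i(u)\,du\tag{1}$$
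*gives IC and IR, with expected payment $\mathbb E[c_ix_i]$.*

## 3 Privacy-blind auctions

We make two further assumptions.

**(A2)** Owner $i$ is single-minded, with a requirement $\varepsilon_i\in(0,1]$ whose violation has infinite cost. The vector $\vec\varepsilon$ is arbitrary, but does not depend on the valuations.

**(A3)** Entries cannot be misreported. Privacy protects them from an observer who may know the bids, the requirements and the answer. The outcomes of lotteries, and payments that would reveal them, are not published.

A *data query mechanism* $A$ consists of a feasible auction and a *release rule*. The release rule computes an answer from $\vec\theta$, $\vec\varepsilon$, $\vec q$ and the purchased entries. We require $A$ to be $\vec\varepsilon$-PDP at every bid profile. As in the accuracy lemma of Zhang et al., the worst dataset is chosen after the bids are fixed:
$$r(\vec\theta)^2=\sup_{\vec d}\mathbb E[\text{loss}^2\mid\vec\theta],\qquad \mathrm{err}(A)^2=\mathbb E\,r(\vec\theta)^2 .$$
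Let $\mathrm{OPT}(\vec\varepsilon)$ be the infimum of $\mathrm{err}(A)$ over all such mechanisms.

**Definition 1.** A *procurement rule* assigns a feasible auction $\Psi_{\vec\varepsilon}$ to each $\vec\varepsilon$. The rule is

- *blind* if $\Psi_{\vec\varepsilon}$ does not depend on $\vec\varepsilon$;
- *truthful* if lowering $\varepsilon_i$ never raises the expected utility of owner $i$;
- *$\rho$-competitive* if every $\Psi_{\vec\varepsilon}$ can be completed to an $\vec\varepsilon$-PDP mechanism with error at most $\rho\,\mathrm{OPT}(\vec\varepsilon)$.

Blind rules are truthful. Indeed, under a blind rule no joint misreport of $(\theta_i,\varepsilon_i)$ is profitable.

Among auctions with deterministic allocations, such as that of SMQ, blindness is cheap for a simple reason.

**Lemma 2.** *Fix any bounded real-valued query with absolute loss, and any $\delta>0$. There is a feasible deterministic auction such that, for every $\vec\varepsilon$ and every $\vec\varepsilon$-PDP mechanism $A$ with deterministic allocation, some $\vec\varepsilon$-PDP release rule for it has error at most $3\,\mathrm{err}(A)+\delta$.*

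*Proof.* For a set $S$ of owners, let $\mathrm{rad}(S)$ be half the supremum of $|\varphi(\vec d)-\varphi(\vec d')|$ over datasets that agree on $S$. If $A$ buys $S(\vec\theta)$, then $r(\vec\theta)\ge\mathrm{rad}(S(\vec\theta))$.

Choose a feasible deterministic auction, buying $S_0(\vec\theta)$, that minimises $(\mathbb E\,\mathrm{rad}(S_0)^2)^{1/2}$ to within $\delta/2$. Fill the missing entries with a fixed value and simulate $A$ on the completed dataset. This is PDP. Its error at $\vec\theta$ is at most $r(\vec\theta)+2\,\mathrm{rad}(S_0(\vec\theta))$, and Minkowski's inequality finishes the proof. ∎

Deterministic allocations can, however, be far from optimal, as the remark after Theorem 1 shows. From now on we allow lotteries.

## 4 Purchased privacy and accuracy

Throughout this section the bid profile is fixed.

**Definition 2.** For $x_i>0$, the *amplified requirement* and the *purchased privacy* of owner $i$ are
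$$\varepsilon_i'=\ln\Big(1+\frac{e^{\varepsilon_i}-1}{x_i}\Big),\qquad \eta_i=x_i\varepsilon_i' .$$
For $x_i=0$ we put $\eta_i=0$.

For a deterministic allocation, $\eta_i$ is the quantity $\varepsilon_iq_i$ of Zhang et al.

**Lemma 3.**

*(a) As $x_i$ grows, $\varepsilon'_i$ decreases and $\eta_i$ increases. In particular, $\eta_i\le\varepsilon_i$.*

*(b) If $x_i>0$, then $\displaystyle\frac1{\eta_i}\le\frac1{\varepsilon_i}+\frac{1-x_i}{2x_i}$.*

*(c) Let the $q_i$ be independent. For each $i$ with $x_i>0$, suppose that changing the pair $(q_i,d_i)$, with all other pairs fixed, changes output probabilities by a factor of at most $e^{\varepsilon_i'}$. Then the mechanism is $\vec\varepsilon$-PDP.*

The proof is in Appendix A. Part (c) is the usual amplification bound. Part (b) explains why blindness can work. Its first term does not involve the auction, and its second is a sampling variance that the auction must keep small in any case.

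We next derive necessary conditions for accuracy. Call $\vec x$ *$r$-adequate* if, for all $\vec y\ge0$,
$$\sum_iw_i^2(1-x_i)\le r^2,\qquad \sum_iy_iw_i(1-x_i)\le r\Big(\max_iy_i+\frac\pi2\Big(\sum_ix_iy_i^2\Big)^{1/2}\Big).\tag{2}$$
Let $\tau>0$ be the unique solution of $\sum_i(w_i-\tau\varepsilon_i)_+=\tau$.

**Lemma 4.** *Suppose that a mechanism answers a linear predictor with mean squared loss at most $r^2$ on every dataset in $\{-1,1\}^n$. Then $\vec x$ is $r$-adequate. If the mechanism is $\vec\varepsilon$-PDP, then also $r\ge\tau$.*

*Proof.* Let $\Delta$ be the answer minus $\varphi(\vec d)$. Under uniformly random signs, the unpurchased entries contribute $\sum_iw_i^2(1-x_i)$ to $\mathbb E\Delta^2$. This gives the first inequality in (2).

For the second, we integrate a Cramér–Rao inequality. By homogeneity assume $\max_iy_i=1$. For $u\in[-1,1]$, draw independent signs $d_i$ with means $uy_i$, and put $\mu(u)=\mathbb E\Delta$. Then $\mu$ is a polynomial and $|\mu|\le r$. For $|u|<1$,
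$$\mu'(u)=\sum_iy_i\,\mathbb E[\Delta\xi_i],\qquad\text{where }\ \xi_i=\frac{d_i-uy_i}{1-u^2y_i^2}.$$
The $\xi_i$ are independent of one another and of $\vec q$. They satisfy $\mathbb E\xi_i=0$, $\mathbb E[\xi_id_i]=1$ and $\mathbb E\xi_i^2\le1/(1-u^2)$.

When $q_i=0$, the answer does not depend on $d_i$. Hence $\mathbb E[(1-q_i)\Delta\xi_i]=-w_i(1-x_i)$. By Cauchy–Schwarz,
$$\sum_iy_iw_i(1-x_i)=-\mu'(u)+\mathbb E\Big[\Delta\sum_iq_iy_i\xi_i\Big]\le-\mu'(u)+\frac{r\,(\sum_ix_iy_i^2)^{1/2}}{\sqrt{1-u^2}} .$$
Averaging over $u\in(-1,1)$ proves (2).

Now assume PDP. For a set $G$, write $w(G)$ and $\varepsilon(G)$ for the sums over $G$. Take two datasets that equal $+1$ and $-1$ respectively on $G$ and agree elsewhere. Their output densities $p,p'$, with respect to a common measure, have ratio within $e^{\pm\varepsilon(G)}$. Minimising the sum of the two squared losses pointwise gives
$$2r^2\ge w(G)^2\int\frac{4pp'}{p+p'}\ge\frac{2w(G)^2}{\cosh^2(\varepsilon(G)/2)} .$$
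Thus $w(G)\le r\cosh(\varepsilon(G)/2)$ for every $G$.

Let $G=\{i:w_i>r\varepsilon_i\}$. If $\varepsilon(G)\ge2$, then some $G'\subseteq G$ has $\varepsilon(G')\in[2,3]$. This is impossible, because $w(G')>r\varepsilon(G')$ while $\cosh(z/2)\le z$ on $[2,3]$. So $\varepsilon(G)<2$. Since $\cosh(z/2)\le1+z$ on $[0,2]$,
$$\sum_i(w_i-r\varepsilon_i)_+=w(G)-r\varepsilon(G)\le r .$$
Therefore $r\ge\tau$. ∎

For the median, the role of $\tau$ is played by a quantity that does depend on the auction:
$$\kappa(\vec x)=\min\big\{k\in\{1,2,\dots\}:\ \#\{i:\eta_i<L/k\}\le k\big\}.$$

**Lemma 5.** *Suppose that an $\vec\varepsilon$-PDP mechanism $A$ answers the median with mean squared loss at most $r^2$ on every dataset. Then $\kappa(\vec x)\le144r$, and $\vec x$ is $68r$-adequate.*

*Proof.* For a set $G$ of $m$ owners and a value $v$, define $\vec d^{\,v}$ as follows. The owners in $G$ hold $v$. Of the others, $\lfloor(n-m)/2\rfloor$ hold $1$ and the rest hold $T$. Every answer other than $v$ has loss at least $(m-1)/2$, and at least $m/2$ if $n-m$ is even.

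First take $m\in\{1,2\}$ with $n-m$ even. By PDP,
$$\Pr(A(\vec d^{\,1})\ne1)+\Pr(A(\vec d^{\,2})\ne2)\ge e^{-2}.$$
Hence $r^2\ge e^{-2}/8$, so $r\ge1/8$.

We now show that $\kappa\le48r+12$, which gives $\kappa\le144r$. Assume $k=\kappa-1\ge12$ and put $m=\lfloor k/6\rfloor\ge2$. More than $k$ owners have $\eta_i<L/k$. Let $G$ consist of $m$ of them, so that
$$H:=\sum_{i\in G}\eta_i<L/6 .$$
Suppose for a contradiction that $r<m/8$. Since $(m-1)/2\ge m/4$, we have $\Pr(A(\vec d^{\,v})=v)\ge3/4$ for every $v$.

We use a packing argument (Hardt and Talwar, 2010) on randomly thinned datasets. Put $\gamma_i=e^{-\varepsilon'_i}$, with $\gamma_i=0$ if $x_i=0$. Obtain $D^v$ from $\vec d^{\,v}$ by independently keeping each entry $i\in G$ with probability $\gamma_i$ and otherwise resetting it to $1$. Resetting all these entries yields $\vec d^{\,1}$. Since $\gamma_i(e^{\varepsilon_i}-1)=x_i(1-\gamma_i)\le\eta_i$, PDP gives
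$$\Pr(A(D^v)=v)\le\prod_{i\in G}\big(1+\gamma_i(e^{\varepsilon_i}-1)\big)\Pr(A(\vec d^{\,1})=v)\le e^H\Pr(A(\vec d^{\,1})=v).$$

For a lower bound, run $A$ on $D^v$ and on $\vec d^{\,v}$ with the same allocation and coins. The answers agree if every purchased entry of $G$ was kept. Given the allocation and coins, this has probability $e^{-W}$, where $W=\sum_{i\in G:\,q_i=1}\varepsilon_i'$. As $\mathbb EW=H$, Markov's inequality gives $\Pr(W>2H)\le1/2$. Therefore
$$\Pr(A(D^v)=v)\ge e^{-2H}\big(\tfrac34-\tfrac12\big).$$

Summing both bounds over $v$ gives $T\le4e^{3H}$. Since $T\ge16$, this forces $H\ge L/6$, a contradiction. Hence $r\ge m/8$, and $\kappa\le6m+6\le48r+6$.

Adequacy follows by a reduction from counting, given in Appendix B. ∎

## 5 BlindQuery (BQ)

For parameters $\lambda>0$ and $t\ge0$, put $s_i=\sqrt{\lambda c_i}$ and
$$x_i(\theta_i)=\begin{cases}1&\text{if }s_i\le w_i,\\ w_i/s_i&\text{if }w_i<s_i\le w_i+t,\\ 0&\text{if }s_i>w_i+t.\end{cases}\tag{3}$$
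The parameters are chosen before bidding, so that
$$\sum_i\mathbb E[c_ix_i]=B,\qquad \sum_iw_i\Pr(x_i=0)=t.\tag{4}$$
Appendix C shows that (4) has a solution.

> **Algorithm 1: BlindQuery**
> 1. Solve (4) for $\lambda$ and $t$, and collect the bids.
> 2. Independently for each $i$, buy entry $i$ with probability (3), at price (1).
> 3. Collect $\vec\varepsilon$.
> 4. Release (5) for a linear predictor, or a sample from (7) for the median.

The auction in steps 1 and 2 is blind, and it is feasible by Lemma 1. For any purchase probabilities, define
$$\sigma_0=\sum_{i:\,x_i=0}w_i,\qquad \sigma_1^2=\sum_{i:\,x_i>0}w_i^2\,\frac{1-x_i}{x_i},\qquad \sigma^2=\sigma_0^2+\sigma_1^2 .$$

**Lemma 6.** *Suppose that a feasible auction has purchase probabilities $\vec x^{\,*}(\vec\theta)$ that are $r(\vec\theta)$-adequate at every profile. Then BQ satisfies $\mathbb E\sigma^2\le\frac92\,\mathbb Er^2$.*

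*Proof.* Put $y_i=\min(t,(s_i-w_i)_+)$ and
$$g_i(z)=w_i^2+2y_iw_i-z(w_i+y_i)^2=(1-z)(w_i^2+2y_iw_i)-zy_i^2 .$$
With $Y^2=\sum_ix_i^*y_i^2$, adequacy gives
$$\sum_ig_i(x^*_i)-t^2\le r^2+(2rt-t^2)+(\pi rY-Y^2)\le\Big(2+\frac{\pi^2}4\Big)r^2\le\frac92r^2 .$$

The affine function $g_i(z)+s_i^2z$ has slope $s_i^2-(w_i+y_i)^2$. In the three cases of (3), this slope is non-positive, zero and positive respectively. So $x_i$ minimises the function on $[0,1]$. Lemma 1 and (4) give $\mathbb E\sum_is_i^2x_i^*\le\lambda B=\mathbb E\sum_is_i^2x_i$. Consequently
$$\mathbb E\sum_ig_i(x_i)\le\mathbb E\sum_ig_i(x_i^*).$$

Direct substitution shows that $g_i(x_i)=w_i^2(1-x_i)/x_i$ if $x_i>0$, and $g_i(x_i)=w_i^2+2tw_i$ if $x_i=0$. By (4) and independence, $\sigma_0$ has mean $t$ and variance at most $\sum_iw_i^2\Pr(x_i=0)$. Hence
$$\mathbb E\sigma^2\le t^2+\sum_iw_i^2\Pr(x_i=0)+\mathbb E\sigma_1^2=\mathbb E\sum_ig_i(x_i)-t^2 .$$
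Combining the last three displays proves the lemma. ∎

For a linear predictor, put $\beta=\max(\tau,\sigma_1/2)$ and $a_i=\min(w_i,\beta\eta_i)$. BQ releases
$$\sum_{i:\,q_i=1}\frac{a_i}{x_i}\,d_i+\mathrm{Lap}(2\beta),\tag{5}$$
where $\mathrm{Lap}(2\beta)$ is Laplace noise of scale $2\beta$.

**Theorem 1.** *For every count or linear predictor and every $\vec\varepsilon\in(0,1]^n$, BQ is $\vec\varepsilon$-PDP and*
$$\mathrm{err}(\mathrm{BQ})\le6\,\mathrm{OPT}(\vec\varepsilon).$$

*Proof.* Changing $(q_i,d_i)$ moves the sum in (5) by at most $2a_i/x_i\le2\beta\varepsilon_i'$. Lemma 3(c) gives privacy.

The function $h(z)=(1-1/z)_+$ is non-decreasing and 1-Lipschitz on $(0,\infty)$. For $x_i>0$, Lemma 3(b) therefore gives
$$w_i-a_i=w_i\,h\Big(\frac{w_i}{\beta\eta_i}\Big)\le(w_i-\beta\varepsilon_i)_++\frac{w_i^2(1-x_i)}{2\beta x_i}.$$
So the absolute bias of (5) is at most $\sigma_0+\tau+\sigma_1^2/(2\beta)\le\sigma_0+\tau+\sigma_1$. The variance is at most $\sigma_1^2+8\beta^2\le3\sigma_1^2+8\tau^2$. Using $(\sigma_0+\sigma_1)^2\le4\sigma_0^2+\frac43\sigma_1^2$ and $\sigma_0+\sigma_1\le\sqrt2\,\sigma$, the mean squared loss is at most
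$$\tfrac{13}3\sigma^2+2\sqrt2\,\sigma\tau+9\tau^2.\tag{6}$$

Let $A$ be any $\vec\varepsilon$-PDP data query mechanism. Lemmas 4 and 6 give $\tau\le\mathrm{err}(A)$ and $\mathbb E\sigma^2\le\frac92\mathrm{err}(A)^2$. The expectation of (6) is thus at most $(19.5+6+9)\,\mathrm{err}(A)^2\le36\,\mathrm{err}(A)^2$. ∎

*Remark.* Consider a count with valuations uniform on $[0,1]$, budget $B=n/4$ and all $\varepsilon_i=1$. Lemma 1 gives $B\ge\sum_i\mathbb E[2\theta_iq_i]\ge\sum_i(\mathbb Eq_i)^2$, so at most $n/2$ entries are bought on average. Every mechanism with a deterministic allocation, including SMQ, therefore has error at least $n/2$ under our worst-case criterion. Buying each entry with probability $1/4$ at price 1 gives error $O(\sqrt n)$ by (6). Hence BQ has error $O(\sqrt n)$ as well.

## 6 The median

For the median we use a weighted exponential mechanism (McSherry and Talwar, 2007). Write $\kappa=\kappa(\vec x)$ and $I=\{i:\eta_i\ge L/\kappa\}$. The answer $v\in\{1,\dots,T\}$ is drawn with probability proportional to
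$$\exp\Big(-\frac{L}{2\kappa}\,\widehat N(v)\Big),\qquad\text{where }\ \widehat N(v)=\max\Big(\sum_{i\in I:\,d_i<v}\frac{q_i}{x_i},\ \sum_{i\in I:\,d_i>v}\frac{q_i}{x_i}\Big).\tag{7}$$

**Lemma 7.** *For independent purchases with any probabilities $\vec x$, the rule (7) is $\vec\varepsilon$-PDP. Its root mean squared loss is at most $5\kappa+6\sigma_1$.*

*Proof.* Owners outside $I$ do not affect the answer. For $i\in I$, changing $(q_i,d_i)$ moves $\widehat N$ by at most $1/x_i$. Output probabilities then change by a factor of at most $\exp(L/(\kappa x_i))\le e^{\varepsilon_i'}$, so Lemma 3(c) applies.

Let $M$ be the largest absolute deviation of either sum in (7) from its mean, over all $v$. Order the owners by their entries and apply Doob's $L^2$ inequality in each direction. This gives $\mathbb EM^2\le8\sigma_1^2$.

Let $Z=\widehat N(v)-\min\widehat N$ at the released $v$. A union bound over the $T$ answers gives $\Pr\big(Z>\frac{2\kappa}L(L+z)\big)\le e^{-z}$ for $z\ge0$. Hence $(\mathbb EZ^2)^{1/2}\le\frac{2\kappa}L(L+\sqrt2)\le4\kappa$.

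At a true median, $\widehat N\le n/2+M$. At most $\kappa$ owners lie outside $I$. So the loss is at most $\kappa+2M+Z$, and the bound follows. ∎

An informed auction may reduce $\kappa$ by buying more often from selected owners. The next proof bounds how much money it can divert to them without spoiling its own sample.

**Theorem 2.** *There is an absolute constant $C$ such that, for the median and every $\vec\varepsilon\in(0,1]^n$, BQ is $\vec\varepsilon$-PDP and*
$$\mathrm{err}(\mathrm{BQ})\le C\Big(\frac{\ln T}{\ln\ln T}\Big)^{1/3}\mathrm{OPT}(\vec\varepsilon).$$

*Proof.* Let $A$ be any $\vec\varepsilon$-PDP data query mechanism. Starred quantities refer to $A$, and unstarred ones to BQ. By Lemmas 5 and 6, each of
$$\mathbb E(\kappa^*)^2,\qquad \mathbb E\sum_i(1-x_i^*),\qquad \mathbb E\sigma^2$$
is $O(\mathrm{err}(A)^2)$.

*The diverted spending.* Put $X=\sum_is_i^2(x_i^*-x_i)_+$. Lemma 1 and (4) give
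$$\mathbb EX\le\mathbb E\sum_is_i^2(x_i-x_i^*)_+ .$$
If $x_i>0$, then $s_i\le1/x_i$, with equality when $x_i<1$. So a term on the right is at most $4(1-x_i^*)$ if $x_i\ge1/2$. It is at most $1/x_i\le2(1-x_i)/x_i$ if $0<x_i<1/2$, and it vanishes if $x_i=0$. Hence $\mathbb EX=O(\mathrm{err}(A)^2)$.

*The quantile.* Fix a profile, and put
$$b=\kappa^*+\sigma_0+\sqrt X\ge1,\qquad k=\lceil4Kb\rceil,\qquad R=k/b\ge4K .$$
We claim that $\kappa\le k$. Consider the owners with $\eta_i<L/k$. At most $\kappa^*+\sigma_0\le k/4$ of them have $\eta_i^*<L/\kappa^*$ or $x_i=0$. Every remaining one satisfies
$$\varepsilon_i\ge\eta_i^*\ge L/b>R\eta_i .$$

This has two consequences. First, Lemma 3(a) gives $x_i^*>x_i$, and then $x_i^*/x_i\ge\eta_i^*/\eta_i>R$. Thus $s_i=1/x_i$, and the owner contributes at least $(R-1)/x_i\ge R/(2x_i)$ to $X$. Second,
$$\varepsilon_i'e^{\varepsilon_i'}\ge e^{\varepsilon_i'}-1\ge\varepsilon_i/x_i>R\varepsilon_i' .$$
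So $\varepsilon'_i>\ln R$, and $1/x_i=\varepsilon_i'/\eta_i>k\ln R/L$.

Since $X\le b^2=k^2/R^2$, the number of remaining owners is at most
$$\frac{2LX}{Rk\ln R}\le\frac{2L}{R^3\ln R}\,k .$$
We have $R^3\ge64L/\ln L$. Also $\ln R\ge\ln K\ge\frac16\ln L$, because $\ln L\le\sqrt L$. The number is therefore at most $3k/16$, which proves the claim.

Thus $\kappa\le5Kb$, where $\mathbb Eb^2=O(\mathrm{err}(A)^2)$. Lemma 7 completes the proof. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $T$, there is a market with $n\le T$ owners and i.i.d. valuations in which every truthful $\rho$-competitive procurement rule for the median has*
$$\rho\ge c\Big(\frac{\ln T}{\ln\ln T}\Big)^{1/3}.$$
*In particular, this holds for every blind rule.*

*Proof.* Put $J=\lfloor K\rfloor$ and $u=L/J^3$, so that $\ln L\le u\le8\ln L$. Let $n$ be the largest multiple of $J^2$ not exceeding $T$, and put $m=n/J$. Let the valuations be uniform on $[1,2]$, and let $B=4J^4$. Define $\varepsilon_0$ by
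$$e^{\varepsilon_0}-1=\frac{J^5}n\,(e^u-1).$$
Both $J$ and $e^u$ are at most polynomial in $L$, while $n\ge e^L/2$. For large $T$ we may therefore assume $J\ge2$, $\varepsilon_0<1$, $64J^5\le n$ and $\ln(n/J^4)\ge L/2$. For a set $G$ of owners, let $\vec\varepsilon^{\,G}$ equal $\varepsilon_0$ on $G$ and 1 elsewhere.

*An informed broker.* Let $|G|=m$. Ignore the bids and buy independently at price 2, with probability $J^5/n$ inside $G$ and $J^4/n$ outside. The expected cost is at most $4J^4$, so this auction is feasible.

Inside $G$ we have $\eta_i=J^5u/n=J^2L/n$. Outside $G$ we have $\eta_i\ge(J^4/n)\ln(n/J^4)\ge J^2L/n$. Hence $\kappa\le n/J^2$. Also $\sigma_1\le n/J^2$, so Lemma 7 gives
$$\mathrm{OPT}(\vec\varepsilon^{\,G})\le11n/J^2.\tag{8}$$

*A truthful rule.* Let $U_i(G)$ be the expected utility of owner $i$ at $\vec\varepsilon^{\,G}$. For each $G$, these utilities are non-negative and sum to at most $B$. Truthfulness gives $U_i(G)\le U_i(G\setminus\{i\})$ for $i\in G$. Therefore
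$$\sum_{|G|=m}\ \sum_{i\in G}U_i(G)\le\binom n{m-1}B .$$
So some $G$ of size $m$ has $\sum_{i\in G}U_i(G)\le mB/(n-m+1)\le8J^3$. Fix this $G$. Since $c_i-\theta_i=\theta_i-1$, Lemma 1 shows that the auction used at $\vec\varepsilon^{\,G}$ satisfies
$$\mathbb E\sum_{i\in G}(\theta_i-1)x_i\le8J^3 .$$

Put $\bar x=64J^4/n$. On average, $m/2$ owners in $G$ have $\theta_i\ge3/2$. On average, at most $16J^3/\bar x=m/4$ of these have $x_i>\bar x$. Thus the number of $i\in G$ with $x_i\le\bar x$ has mean at least $m/4$. As this number never exceeds $m$, it is at least $m/8$ with probability at least $1/8$.

By Lemma 3(a), each such owner has
$$\eta_i\le\bar x\ln\Big(1+\frac J{64}(e^u-1)\Big)\le\bar x(u+\ln J)\le2\bar xu=\frac{128JL}n .$$
When there are at least $m/8=n/(8J)$ such owners, no integer $k<n/(128J)$ satisfies the condition defining $\kappa$. So $\kappa\ge n/(128J)$ with probability at least $1/8$. By Lemma 5, every PDP completion of this auction has error $\Omega(n/J)$. Comparing with (8) gives $\rho=\Omega(J)$. ∎

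## 7 Conclusion

A broker who faces single-minded owners can buy the data before learning their privacy requirements. This costs a factor of at most 6 for counts and linear predictors. For the median, the worst-case cost is $\Theta\big((\log T/\log\log T)^{1/3}\big)$, and truthful elicitation cannot reduce its order.

These results concern worst-case data, pure privacy with $\varepsilon_i\le1$, and purchases that depend on bids rather than on entries already bought. They do not protect the bids, and they do not cover requirements that carry information about valuations. The best constant in Theorem 1 remains open, as does the cost of blindness for the median under approximate privacy.

## Appendix A. Proof of Lemma 3

(a) The claim about $\varepsilon_i'$ is immediate. With $z=(e^{\varepsilon_i}-1)/x_i$, the derivative of $\eta_i$ in $x_i$ is $\ln(1+z)-z/(1+z)>0$. At $x_i=1$ we have $\eta_i=\varepsilon_i$.

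(b) Let $\psi(z)=1/z-1/(e^z-1)$. Then $\psi(0^+)=1/2$ and
$$\psi'(z)=-\frac1{z^2}+\frac1{4\sinh^2(z/2)}<0 .$$
Since $\varepsilon_i'\ge\varepsilon_i$ and $x_i(e^{\varepsilon_i'}-1)=e^{\varepsilon_i}-1$,
$$\frac1{\eta_i}=\frac{\psi(\varepsilon_i')}{x_i}+\frac1{\varepsilon_i}-\psi(\varepsilon_i)\le\frac1{\varepsilon_i}+\psi(\varepsilon_i)\frac{1-x_i}{x_i}\le\frac1{\varepsilon_i}+\frac{1-x_i}{2x_i}.$$

(c) If $x_i=0$, entry $i$ is never read. Otherwise, fix an output event and condition on the other purchases. Let $P_0$ be the probability of the event when entry $i$ is not bought. Let $P$ and $P'$ be its probabilities when the entry is bought and equals $d_i$ or $d_i'$, respectively.

By hypothesis $P\le e^{\varepsilon_i'}\min(P_0,P')$. Hence $P-P'\le(e^{\varepsilon_i'}-1)\min(P_0,P')$, and so
$$x_i(P-P')\le(e^{\varepsilon_i}-1)\big((1-x_i)P_0+x_iP'\big).$$
Adding $(1-x_i)P_0+x_iP'$ to both sides and averaging over the other purchases gives PDP. ∎

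## Appendix B. Adequacy in Lemma 5

Let $G$ be a set of $m\le(n+1)/2$ owners. Give the other owners the known entries $1,\dots,n-m$. Encode a sign vector on $G$ by writing $1$ for $-1$ and $T$ for $+1$. Let $j$ be the number of minus signs.

Suppose that the mechanism answers $v$, with loss $\ell$. Let $\hat\jmath$ be the point of $[0,m]$ nearest to $n/2-v$. We claim that $|\hat\jmath-j|\le\ell+2$.

*Case $\hat\jmath>j$.* Then $0<\hat\jmath\le n/2-v$, so $v<T$. At least $(m-j)+(n-m-v)$ entries exceed $v$. Hence $\ell\ge n/2-v-j\ge\hat\jmath-j$.

*Case $\hat\jmath<j$.* Then $\hat\jmath<m$, so $\hat\jmath\ge n/2-v$. If $v=1$, this gives $j-\hat\jmath\le m-n/2+1\le2$. If $v\ge2$, the number of entries below $v$ is at least
$$j+\min(v-1,\,n-m)\ge j+n/2-\hat\jmath-1 ,$$
so $\ell\ge j-\hat\jmath-1$. This proves the claim.

Thus $m-2\hat\jmath$ estimates the sum of the signs with root mean squared loss at most $2r+4$. It uses only the purchased entries of $G$. By Lemma 4, the restriction of $\vec x$ to $G$ is $(2r+4)$-adequate.

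Split the owners into two such sets and add the inequalities (2). This shows that $\vec x$ is $(4r+8)$-adequate. Finally, $4r+8\le68r$ because $r\ge1/8$. ∎

## Appendix C. Existence of a solution to (4)

Each $c_i$ is bounded, almost surely positive, and has no atoms. Hence the function
$$(\lambda,t)\mapsto t-\sum_iw_i\Pr\big(\lambda c_i>(w_i+t)^2\big)$$
is continuous. It increases in $t$ at rate at least 1. It is non-positive at $t=0$ and non-negative at $t=\sum_iw_i$. So it has a unique root $t(\lambda)$, which is continuous in $\lambda$ and solves the second equation of (4).

With $t=t(\lambda)$, the spending $\sum_i\mathbb E[c_ix_i]$ is continuous in $\lambda$ by dominated convergence. For small $\lambda$, every $x_i$ equals 1 and the spending is $\sum_i\mathbb Ec_i=n\overline\theta>B$. As $\lambda\to\infty$, the spending tends to 0, because $c_ix_i\le w_i\sqrt{c_i/\lambda}$. By the intermediate value theorem, some $\lambda$ gives spending exactly $B$. ∎
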